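\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand*{\trans}{^{\top}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ip}[2]{\langle#1,#2\rangle}
\newcommand*{\macheps}{\bm u}
\newcommand*{\krylov}{\mathcal{K}}
\newcommand*{\W}{\mathcal{W}}
\newcommand*{\good}{\mathcal{E}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Pe}{\mathrm{Pe}}
\newcommand*{\ks}{\kappa_*}
\newcommand*{\rG}{r_{\mathrm G}}

\title{On the convergence and stability of restarted sketched GMRES}
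\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that restarted sketched GMRES converges for every matrix with positive
definite symmetric part and every restart length $m$, provided that each cycle
draws a new Gaussian sketch with $s\geq m+17+48\,\Pe^2$ rows. The number $\Pe$
measures the skew-symmetric part of the matrix. It stays bounded under mesh
refinement for convection--diffusion problems, and it vanishes for symmetric
matrices, where $s=m+2$ already suffices. The sketch size therefore need not grow
with the condition number. The rate agrees, up to an absolute constant, with the
classical field-of-values bound for restarted GMRES. Redrawing is essential: with
one fixed sketch, the method can stagnate forever on a symmetric positive
definite system, even when the sketch has arbitrarily small distortion on all
iterates. The dependence on $\Pe^2$ cannot be improved for $m=1$. Finally, we
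show that in floating-point arithmetic with unit roundoff $\macheps$, and with
Gaussian or fast sketches, the method reaches a backward error of
$O(\macheps)(1+\Pe^2)$ under an explicit restriction on the conditioning. No cycle
is assumed to solve its correction equation accurately.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
This paper concerns the solution of a nonsingular linear system
\begin{equation}\label{eq:system}
    Ax=b,\qquad A\in\R^{n\times n},
\end{equation}
by the restarted form of sketched GMRES (sGMRES)~\cite{NT}. The method replaces the
residual norm minimized by GMRES~\cite{SS} with a sketched norm $\norm{S\,\cdot}$,
where $S\in\R^{s\times n}$ is random and $s\ll n$. An orthonormal Krylov basis is
then unnecessary. The cheaper bases used instead tend to become ill-conditioned,
however, and so the iteration has to be restarted.

Burke, Carson, and Ma~\cite{BCM} bounded the backward error of sGMRES in terms of
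the conditioning of the basis, and showed that restarting can remove this
dependence. Their theorem on restarting treats the cycles as steps of iterative
refinement. It assumes that every cycle reaches a \emph{key dimension}, at which
the correction equation is numerically solvable in the current Krylov space. As
they point out, this is hard to satisfy with the restart lengths used in practice.
Without that assumption, it is not clear that the method converges even in exact
arithmetic.

For restarted GMRES there is a classical answer: if $A$ is \emph{positive real},
meaning that $A+A\trans$ is positive definite, then the method converges for every
restart length $m$~\cite{EES,Starke,EE}. Bounds of this kind have been carried over
to sketched methods through the subspace embedding property, by G\"uttel and
Schweitzer~\cite{GSch} without restarts, and in conditional form by G\"uttel, Liu,
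and Nyman~\cite{GLN} with restarts. Such arguments pay for the distortion of the
sketch in every cycle. With the usual choice $s=2(m+1)$, a Gaussian sketch nearly
doubles the expected squared residual norm, while a GMRES cycle on an
ill-conditioned problem may reduce it by only a tiny fraction. The resulting bound
grows exponentially. Yet restarted sketched methods often perform well in
experiments~\cite{BCM,GMAM}. One can avoid the question by changing the method, for
instance by adding an outer flexible iteration~\cite{GP} or a correction step that
recovers the unsketched iterates~\cite{GKSS}. We study the plain iteration.

Our results are the following.
\begin{itemize}
\item If the same sketch is passed to every cycle, as in \cite[Algorithm~2]{BCM},
restarted sGMRES can stagnate on a symmetric positive definite system, for every
$m$ and however small the distortion (Theorem~\ref{thm:fixed}).
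\item If the sketch is redrawn in every cycle, the method converges for all
positive real matrices, with an oversampling $s-m$ that depends only on a measure
of nonsymmetry (Theorem~\ref{thm:main}). Sharper versions hold for symmetric and
for mildly nonsymmetric matrices (Theorems~\ref{thm:spd} and~\ref{thm:sector}).
\item The convergence persists in floating-point arithmetic until the backward
error is small, with no key dimension assumption (Theorem~\ref{thm:stability}).
\end{itemize}
The error made by a fresh sketch has mean zero, and we measure it in a norm weaker
than the residual norm. In that norm, both its variance and the progress of GMRES
are governed by one quantity, the sum of the reciprocals of the harmonic Ritz
values. As a result, sketching costs a fraction of the \emph{progress} of a cycle,
however small that progress is.

We write $\ip{x}{y}=x\trans y$, and $\norm{\cdot}$ for the Euclidean and spectral
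norms. For positive definite $H$ we put $\norm{x}_H^2=\ip{Hx}{x}$. The symbols
$\kappa(X)$, $X^+$, and $X_{1:i}$ denote the condition number, the pseudoinverse, and
the first $i$ columns of $X$. Superscripts count cycles, hats mark computed
quantities, and $\macheps$ is the unit roundoff. The letters $C$ and $c$ denote
positive absolute constants that may change from line to line.

Sections~\ref{sec:gmres} and~\ref{sec:sgmres} describe one cycle of GMRES and of
sGMRES. Section~\ref{sec:fixed} treats a fixed sketch, and Section~\ref{sec:fresh}
proves convergence with fresh sketches. Section~\ref{sec:stability} covers rounding
errors and fast sketches.

\section{Restarted GMRES}
\label{sec:gmres}
Throughout, $A=H+K$, where $H$ is symmetric positive definite and $K$ is
skew-symmetric. Arithmetic is exact until Section~\ref{sec:stability}, and up to
that point $A$ may also stand for a preconditioned matrix. We define
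\[
    \mu=\lambda_{\min}(H),\quad \beta=\norm{KH^{-1/2}}^2,\quad
    \Lambda=\norm{H+K\trans H^{-1}K},\quad
    \ks=\frac{\Lambda}{\mu},\quad \Pe^2=\frac{\beta}{\mu}.
\]
The symmetric part of $A^{-1}$ is $(A\trans H^{-1}A)^{-1}=(H+K\trans H^{-1}K)^{-1}$.
Hence the quadratic form
\begin{equation}\label{eq:h}
    h(x):=\ip{A^{-1}x}{x}=\norm{A^{-1}x}_H^2
    \quad\text{satisfies}\quad
    \norm{x}^2/\Lambda\leq h(x)\leq\norm{x}^2/\mu .
\end{equation}
It follows that $\norm{A}\leq\Lambda$ and $\kappa(A)\leq\ks$. Since
$\norm{K\trans H^{-1}K}=\beta$, we also have
\begin{equation}\label{eq:kstar}
    1+\Pe^2\leq\ks\leq\kappa(H)+\Pe^2 .
\end{equation}

The notation $\Pe$ refers to the P\'eclet number. Discretize
$-\Delta u+a\cdot\nabla u$, with constant $a\in\R^d$ and Dirichlet conditions on the
unit cube, by centered differences. A centered difference is the mean of two
one-sided differences, so $\norm{Kx}\leq\norm{a}\norm{x}_H$. Also $\mu\geq8d$. Thus
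$\Pe^2\leq\norm{a}^2/(8d)$ on every grid, whereas $\ks$ is unbounded under refinement.

Consider a cycle of length $m$ that starts from a residual $r$. Let
$\krylov_m=\Span\{r,Ar,\dotsc,A^{m-1}r\}$, let $\W=A\krylov_m$, and let $P$ be the
orthogonal projector onto $\W$. We split
\[
    r=w+\rG,\qquad w=Pr,
\]
so that $\rG$ is the residual returned by GMRES. The field-of-values
bound~\cite{Starke,EE} reads
\begin{equation}\label{eq:starke}
    \norm{\rG}^2\leq(1-1/\ks)^m\norm{r}^2 .
\end{equation}
We assume that $\dim\krylov_m=m$. Otherwise $r\in\W$, and both GMRES and, almost
surely, sGMRES with a Gaussian sketch solve the system exactly.

Define the operator $M=PA^{-1}|_{\W}$ on $\W$, and let $\tau=\tr M$. The eigenvalues
of $M$ are the reciprocals of the harmonic Ritz values. For $z\in\W$ we have
$\ip{Mz}{z}=h(z)$, so $M$ is positive real, and $\tau=\sum_jh(u_j)$ for any
orthonormal basis $u_1,\dotsc,u_m$ of $\W$. Therefore
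\begin{equation}\label{eq:tau}
    m/\Lambda\leq\tau\leq m/\mu,\qquad h(z)\leq\tau\norm{z}^2\quad(z\in\W).
\end{equation}
Let $f$ be the linear functional on $\W$ with $f(Ar)=1$ and $f(A^jr)=0$ for
$2\leq j\leq m$. Checking on this basis gives
\begin{equation}\label{eq:inverse}
    A^{-1}z=Mz+f(z)\,\rG\qquad(z\in\W).
\end{equation}
For $t\geq0$ we set
\[
    z_t=(I+tM)^{-1}w,\qquad \ell_t=f(z_t),\qquad \theta_t=1-t\ell_t .
\]
The next lemma is closely related to the collinear residuals of shifted GMRES,
due to Frommer and Gl\"assner~\cite{FG}.

\begin{lemma}\label{lem:det}
We have $f(w)=\tau$ and $\theta_t=1/\det(I+tM)$. Moreover, $\theta_t>0$ and
\begin{equation}\label{eq:ell}
    \ell_t\geq\frac{\tau}{1+t\tau}\geq\theta_t\tau .
\end{equation}
\end{lemma}

\begin{proof}
The operator $Nz=Mz-f(z)w=A^{-1}z-f(z)r$ maps $A^jr$ to $A^{j-1}r$ for $j\geq2$, and
it maps $Ar$ to zero. It is therefore nilpotent on $\W$. From $\tr N=0$ we get
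$f(w)=\tau$. The determinant formula for a rank-one update gives
$1=\det(I+tN)=\det(I+tM)\,\theta_t$. The eigenvalues $\nu_j$ of $M$ have positive
real parts and are closed under conjugation, so
\[
    \det(I+tM)=\prod_j|1+t\nu_j|\geq\prod_j(1+t\operatorname{Re}\nu_j)\geq1+t\tau .
\]
Thus $0<\theta_t\leq1/(1+t\tau)$. This gives~\eqref{eq:ell} for $t>0$, and
$\ell_0=\tau$.
\end{proof}

\section{Restarted sketched GMRES}
\label{sec:sgmres}
A matrix $S$ is an $\epsilon$-subspace embedding for a space $\mathcal V$ if
\begin{equation}\label{eq:embedding}
    (1-\epsilon)\norm{v}^2\leq\norm{Sv}^2\leq(1+\epsilon)\norm{v}^2
    \qquad(v\in\mathcal V).
\end{equation}
A \emph{Gaussian sketch} has independent $N(0,1/s)$ entries. The method under study
is Algorithm~\ref{alg:sgmres}. We speak of a \emph{fixed} sketch if all $S^{(k)}$ are
equal, and of \emph{fresh} sketches if they are independent.

\begin{algorithm}[H]
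\caption{Restarted sketched GMRES\label{alg:sgmres}}
\begin{algorithmic}[1]
    \REQUIRE A matrix $A$, a vector $b$, a starting vector $x^{(0)}$, a restart length
    $m$, and sketches $S^{(0)},S^{(1)},\dotsc\in\R^{s\times n}$.
    \FOR{$k=0,1,\dotsc$}
        \STATE $r^{(k)}\gets b-Ax^{(k)}$.
        \STATE Build a basis $B$ of $\krylov_m(A,r^{(k)})$, for example by truncated
        Arnoldi.
        \STATE $y\gets\argmin_y\norm{S^{(k)}r^{(k)}-S^{(k)}ABy}$, using a QR
        factorization.
        \STATE $x^{(k+1)}\gets x^{(k)}+By$.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

In exact arithmetic the iterates do not depend on the basis. Let
$U=[u_1\ \cdots\ u_m]$ be an orthonormal basis of $\W$. If $SU$ has full rank, a cycle
maps $r$ to
\begin{equation}\label{eq:cycle}
    r_+=\rG+\xi,\qquad\xi=-U(SU)^+S\rG .
\end{equation}
The following property of Gaussian sketches is well known; see, e.g.,~\cite{EW}.

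\begin{lemma}\label{lem:gauss}
Let $S$ be a Gaussian sketch with $s\geq m+2$, and let $\gamma=1/(s-m-1)$. For every
quadratic form $\Psi$,
\[
    \E\,\Psi(r_+)=\Psi(\rG)+\gamma\norm{\rG}^2\sum_{j=1}^m\Psi(u_j).
\]
\end{lemma}

\begin{proof}
Since $\rG\perp\W$, the vector $S\rG$ is independent of $SU$. Given $SU$, the vector
$(SU)^+S\rG$ is centered and has covariance $s^{-1}\norm{\rG}^2((SU)\trans SU)^{-1}$.
By the formula for the mean of an inverse Wishart matrix, this covariance has mean
$\gamma\norm{\rG}^2I$. Hence $\E\xi=0$ and $\E\xi\xi\trans=\gamma\norm{\rG}^2P$.
\end{proof}

In particular, $\E\norm{r_+}^2=(1+\gamma m)\norm{\rG}^2$. For $m\leq\ks$, combining this
with~\eqref{eq:starke} proves convergence only when $s-m$ is at least of order $\ks$.
Using~\eqref{eq:embedding} instead costs a factor $(1+\epsilon)/(1-\epsilon)$ per cycle,
and requires $\epsilon=O(m/\ks)$.

\section{Stagnation with a fixed sketch}
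\label{sec:fixed}
For a fixed sketch, growth of $s$ with the condition number is really necessary.
Given $\kappa>1$, let
\[
    \lambda_i=\frac{1+\kappa^{-1}}{2}-\frac{1-\kappa^{-1}}{2}\cos\frac{i\pi}{m},
    \qquad i=0,\dotsc,m .
\]
Let $A$ be any symmetric matrix with spectrum in $[1/\kappa,1]$ that has these
eigenvalues, with orthonormal eigenvectors $Q=[q_0\ \cdots\ q_m]$. Then
$\kappa(A)=\kappa$. Take $b=q_0+\dotsb+q_m$ and $x^{(0)}=0$.

\begin{theorem}\label{thm:fixed}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property.
Let $m\geq1$, $s\geq2(m+1)$, and $\kappa\geq C_\delta m^4s$. Apply
Algorithm~\ref{alg:sgmres} with a fixed Gaussian sketch to the system above. Then,
with probability at least $1-\delta$,
\begin{equation}\label{eq:stagnation}
    \ip{r^{(k)}}{q_0}\geq0.9\,\ip{b}{q_0}\qquad\text{for all }k\geq0 .
\end{equation}
\end{theorem}

\begin{proof}
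Let $\Gamma=(SQ)\trans SQ$ and $\chi=\kappa(\Gamma)$. After division by its leading
entry, $\Gamma^{-1}$ has norm at most $\chi$ and has the form
\[
    \bmat{1&a\trans\\a&aa\trans+\Sigma},\qquad\Sigma\succ0 .
\]
Thus $\norm{\Sigma}\leq\chi$ and $\norm{a}^2\leq\chi$. Put
$\alpha=\min\{1,|a_1|,\dotsc,|a_m|\}$. We first show that~\eqref{eq:stagnation} holds for
any matrix $S$ such that
\begin{equation}\label{eq:deterministic}
    \kappa\geq144\,m^2\chi/\alpha^2 .
\end{equation}

Let $c_i=\prod_{j\neq i}\lambda_j/(\lambda_j-\lambda_i)$, so that
$p(0)=\sum_ic_ip(\lambda_i)$ whenever $\deg p\leq m$. The $c_i$ sum to one and
alternate in sign, and $c_0\geq1$. Taking for $p$ the Chebyshev polynomial of
$[1/\kappa,1]$ gives $\sum_i|c_i|=\cosh(2m\operatorname{artanh}\kappa^{-1/2})$. Hence
\[
    \bar c:=\sum_{i\geq1}|c_i|\leq\frac{3m^2}{\kappa}\leq\frac{\alpha^2}{48\chi}.
\]

Let $\Omega=\{z\in\R^m:|z_i|\geq\alpha/2\text{ for all }i\}$, and suppose that a cycle
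starts from $r=\varrho\,Q\bmat{1&z\trans}\trans$ with $\varrho\neq0$ and $z\in\Omega$.
The admissible residuals $p(A)r$, with $\deg p\leq m$ and $p(0)=1$, are the vectors $Qx$
such that
\[
    c_0x_0+\sum_{i\geq1}c_ix_i/z_i=\varrho .
\]
The minimizer of $x\trans\Gamma x$ on this hyperplane is a nonzero multiple of
$\Gamma^{-1}\bmat{1&\zeta\trans}\trans$, where $\zeta_i=c_i/(c_0z_i)$. Here
$\norm{\zeta}\leq2\bar c/\alpha$, and so $\norm{a}\norm{\zeta}\leq1/24$. The new residual
therefore has the same form as $r$, with parameters
\begin{equation}\label{eq:map}
    z^+=F(z):=a+\frac{\Sigma\zeta}{1+a\trans\zeta},\qquad
    \frac{\varrho}{\varrho^+}=1+\sum_{i\geq1}c_i\frac{z_i^+-z_i}{z_i}.
\end{equation}
The map $\zeta\mapsto\zeta/(1+a\trans\zeta)$ is $2$-Lipschitz on the ball
$\norm{\zeta}\leq2\bar c/\alpha$, and $z\mapsto\zeta$ is $(4\bar c/\alpha^2)$-Lipschitz on
$\Omega$. Consequently, for $z,z'\in\Omega$,
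\[
    \norm{F(z)-a}\leq\alpha/12,\qquad\norm{F(z)-F(z')}\leq\norm{z-z'}/6 .
\]
In particular $F(\Omega)\subset\Omega$.

The iteration starts from $\varrho^{(0)}=1$ and $z^{(0)}=(1,\dotsc,1)\trans\in\Omega$. We
have $|z^{(1)}_i-1|\leq3\chi$ and $\norm{z^{(2)}-z^{(1)}}\leq\alpha/6$, so
$\sum_{k\geq1}\norm{z^{(k+1)}-z^{(k)}}\leq\alpha/5$. By~\eqref{eq:map},
\[
    \sum_{k\geq0}\Bigl|\frac{\varrho^{(k)}}{\varrho^{(k+1)}}-1\Bigr|
    \leq3\chi\bar c+\frac{2\bar c}{5}\leq\frac1{16}+\frac1{120}<0.1 .
\]
Thus $\varrho^{(k)}\geq e^{-0.1}>0.9$ for all $k$, which is~\eqref{eq:stagnation}.

It remains to verify~\eqref{eq:deterministic} for a Gaussian sketch. With
$Q'=[q_1\ \cdots\ q_m]$ we have $a=-(SQ')^+Sq_0$. Given $SQ'$, the entry $a_i$ is a
centered Gaussian variable with variance at least $1/(s\norm{Sq_i}^2)$. Hence
$\mathbb P(|a_i|\leq t)\leq t\sqrt s$, and $\alpha\geq\delta/(2m\sqrt s)$ with probability
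at least $1-\delta/2$. The singular values of $SQ$ lie within $\sqrt{(m+1)/s}+1/5$ of
$1$, except with probability $2e^{-s/50}$~\cite{DS}. This exceeds $\delta/2$ for only
finitely many admissible pairs $(m,s)$, and $\chi$ is almost surely finite for each
of them. So, with probability at least $1-\delta/2$, $\chi$ is bounded by a constant
that depends only on $\delta$.
\end{proof}

\begin{remark}
All iterates in Theorem~\ref{thm:fixed} lie in the range of $Q$. On this space $S$
satisfies~\eqref{eq:embedding} with $\epsilon$ of order $\sqrt{m/s}$, which can be made
arbitrarily small. Hence convergence cannot be deduced from~\eqref{eq:embedding} alone
with $\epsilon$ independent of $\kappa(A)$. There is no conflict with
\cite[Theorem~2]{BCM}, because the cycles here do not reach the key dimension.
\end{remark}

\section{Convergence with fresh sketches}
\label{sec:fresh}
We measure progress through a shifted inverse of $A$. For $\sigma\geq3\beta$, let
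\[
    L=(A+\sigma I)^{-1},\qquad G=\tfrac12(L+L\trans),\qquad\Phi(x)=\ip{Lx}{x}=\ip{Gx}{x}.
\]
For symmetric $A$ and $\sigma=0$, the value $\Phi(r)$ is the squared energy norm of the
error. In general $G^{-1}=H+\sigma I+K\trans(H+\sigma I)^{-1}K$, so
\[
    H+K\trans H^{-1}K\preceq H+\sigma I\preceq G^{-1}\preceq H+K\trans H^{-1}K+\sigma I .
\]
It follows that
\begin{equation}\label{eq:Phi}
    \Phi(x)\leq h(x),\qquad
    \frac{\norm{x}^2}{\Lambda+\sigma}\leq\Phi(x)\leq\frac{\norm{x}^2}{\mu+\sigma}.
\end{equation}
Let $D=\Phi(r)-\Phi(\rG)$ be the progress of an exact GMRES cycle.
Lemma~\ref{lem:gauss} and~\eqref{eq:Phi} give
\begin{equation}\label{eq:noise}
    \E\,\Phi(r_+)\leq\Phi(r)-D+\gamma\tau\norm{\rG}^2 .
\end{equation}
Our task is to bound $D$ from below by a multiple of $\tau\norm{\rG}^2$. GMRES does
not minimize $\Phi$, so even the sign of $D$ is not obvious. We first control the
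nonsymmetry of $M$.

\begin{lemma}\label{lem:M}
For every $z\in\W$, we have $\norm{Mz}^2\leq\tau\bigl(h(z)+\beta\norm{Mz}^2\bigr)$.
\end{lemma}

\begin{proof}
We may assume that $\beta\tau<1$. For $e\in\W$, the Cauchy--Schwarz inequality
and~\eqref{eq:tau} give
\[
    \norm{e}^4\leq h(e)\,\ip{(H+K\trans H^{-1}K)e}{e}
    \leq\tau\norm{e}^2\bigl(\norm{e}_H^2+\beta\norm{e}^2\bigr),
\]
so $\norm{e}^2\leq\tau\norm{e}_H^2/(1-\beta\tau)$.

The space $\W$ has codimension at most one in $\krylov_{m+1}$. Every two-dimensional
subspace of $\krylov_{m+1}$ thus has an $H$-orthonormal basis $e_1,e_2$ with $e_2\in\W$.
In this basis the bilinear form $\ip{Ax}{x'}$ has ones on the diagonal and $\pm k$ off
the diagonal, where
\[
    k^2=\ip{Ke_1}{e_2}^2\leq\beta\norm{e_2}^2\leq\frac{\beta\tau}{1-\beta\tau}.
\]
That $2\times2$ matrix has norm $\sqrt{1+k^2}$. Hence
\[
    (1-\beta\tau)\ip{Ax}{x'}^2\leq\norm{x}_H^2\norm{x'}_H^2
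    \qquad(x,x'\in\krylov_{m+1}),
\]
the case of dependent vectors being immediate. Take $y=Mz$, $x=A^{-1}y$, and
$x'=A^{-1}z$. Then $\ip{Ax}{x'}=\norm{y}^2$, $\norm{x}_H^2=h(y)\leq\tau\norm{y}^2$, and
$\norm{x'}_H^2=h(z)$. This yields $(1-\beta\tau)\norm{y}^2\leq\tau h(z)$.
\end{proof}

The next lemma is the core of the analysis. It concerns unsketched GMRES only.

\begin{lemma}\label{lem:progress}
For every $\sigma\geq3\beta$,
\begin{equation}\label{eq:progress}
    D\geq\frac{\mu}{8(\mu+\sigma)}\,\tau\norm{\rG}^2
    \qquad\text{and}\qquad
    D\geq\frac{\mu\tau}{8+\mu\tau}\,\Phi(r).
\end{equation}
If $A$ is symmetric and $\sigma=0$, then $D=h(w)+2\tau\norm{\rG}^2$.
\end{lemma}

\begin{proof}
For $t\geq0$ put $\omega_t=\ip{Mz_t}{w}=h(z_t)+t\norm{Mz_t}^2$. We write
$z,\ell,\theta,\omega$ for the values at $t=\sigma$, and we set
\[
    y=Mz,\qquad v=L\rG,\qquad g=Av=\rG-\sigma v,\qquad X=\ip{g}{\rG}.
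\]
Using $\rG=g+\sigma v$ and~\eqref{eq:Phi}, we find
\begin{equation}\label{eq:X}
    X=\norm{g}^2+\sigma\norm{v}_H^2=\norm{\rG}^2-\sigma\Phi(\rG)
    \geq\frac{\mu}{\mu+\sigma}\norm{\rG}^2 .
\end{equation}
By~\eqref{eq:inverse}, $(A+\sigma I)A^{-1}z=z+\sigma y+\sigma\ell\rG=w+\sigma\ell\rG$.
Applying $L$ and using~\eqref{eq:inverse} again, we obtain
\begin{equation}\label{eq:Lw}
    Lw=A^{-1}z-\sigma\ell v=y+\ell g .
\end{equation}

We now evaluate the three terms of $D=\ip{Lw}{\rG}+\ip{Lw}{w}+\ip{v}{w}$. Since
$y,w\perp\rG$ and $(A\trans+\sigma I)v=\rG-2Kv$,
\[
    \ip{Lw}{\rG}=\ell X,\qquad
    \ip{Lw}{w}=\omega-\sigma\ell\ip{v}{w},\qquad
    \ip{v}{w}=\ip{\rG-2Kv}{Lw}.
\]
Together with~\eqref{eq:Lw} and $\theta=1-\sigma\ell$, these give the identity
\begin{equation}\label{eq:identity}
    D=\omega+(1+\theta)\ell X-2\theta\ell\ip{Kv}{g}-2\theta\ip{Kv}{y}.
\end{equation}
For $K=0$ and $\sigma=0$, this is the last claim of the lemma.

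In general, $\norm{Kv}^2\leq\beta\norm{v}_H^2$. Lemma~\ref{lem:M} and $\beta\leq\sigma$
give $\norm{y}^2\leq\tau\omega$, and $\theta\tau\leq\ell$ by~\eqref{eq:ell}. Therefore
\begin{align*}
    2\theta\ell\,|\ip{Kv}{g}|&\leq\theta\ell\bigl(\norm{g}^2+\beta\norm{v}_H^2\bigr),\\
    2\theta\,|\ip{Kv}{y}|&\leq\tfrac12\omega+2\theta^2\tau\beta\norm{v}_H^2
    \leq\tfrac12\omega+2\theta\ell\beta\norm{v}_H^2 .
\end{align*}
Since $3\beta\leq\sigma$, the two right-hand sides sum to at most
$\omega/2+\theta\ell X$. Hence
\begin{equation}\label{eq:Dlower}
    D\geq\tfrac12\omega+\ell X .
\end{equation}

If $\sigma\tau\leq1$, then $\ell\geq\tau/2$ by~\eqref{eq:ell}, and the first bound
in~\eqref{eq:progress} follows from~\eqref{eq:X}. Suppose that $\sigma\tau>1$. The function
$t\omega_t=\norm{w}^2-\ip{(I+tM)^{-1}w}{w}$ has derivative
\[
    \ip{M(I+tM)^{-2}w}{w}=\ip{(M^{-1}+2tI+t^2M)^{-1}w}{w}\geq0,
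\]
because sums and inverses of positive real operators are positive real. At
$t=1/\tau<\sigma$, relations~\eqref{eq:h}, \eqref{eq:inverse}, and~\eqref{eq:ell} give
\[
    \omega_t\geq h(z_t)\geq\mu\norm{A^{-1}z_t}^2\geq\mu\ell_t^2\norm{\rG}^2
    \geq\tfrac14\mu\tau^2\norm{\rG}^2 .
\]
Thus $\sigma\omega\geq t\omega_t\geq\mu\tau\norm{\rG}^2/4$, and the first bound again follows
from~\eqref{eq:Dlower}.

Finally, the first bound and~\eqref{eq:Phi} imply
$D\geq(\mu\tau/8)\Phi(\rG)=(\mu\tau/8)(\Phi(r)-D)$. This is the second bound.
\end{proof}

For symmetric positive definite $A$, the inequality $D\geq0$ is the known
monotonicity of the MINRES error~\cite{FS}. The use of $\tau$ to measure progress is
familiar from the regularization theory of conjugate gradient methods~\cite{Hanke}.
We can now state our main result.

\begin{theorem}\label{thm:main}
Let $A$ be positive real and let $m\geq1$. Run Algorithm~\ref{alg:sgmres} with fresh
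Gaussian sketches, where
\begin{equation}\label{eq:s}
    s\geq m+17+48\,\Pe^2 .
\end{equation}
Then, for every $b$ and $x^{(0)}$,
\begin{equation}\label{eq:rate}
    \E\norm{r^{(k)}}^2\leq\ks\Bigl(1-\frac{m}{16\ks+2m}\Bigr)^k\norm{r^{(0)}}^2 ,
\end{equation}
and $x^{(k)}\to A^{-1}b$ almost surely. More precisely, with $\sigma=3\beta$, every cycle
satisfies
\begin{equation}\label{eq:fraction}
    \Phi(r)-\E\,\Phi(r_+)\geq
    \Bigl(1-\frac{8(1+3\Pe^2)}{s-m-1}\Bigr)\bigl(\Phi(r)-\Phi(\rG)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
We have $(\mu+\sigma)/\mu=1+3\Pe^2$, so Lemma~\ref{lem:progress} gives
$\tau\norm{\rG}^2\leq8(1+3\Pe^2)D$. Inserting this into~\eqref{eq:noise}
proves~\eqref{eq:fraction}. By~\eqref{eq:s}, the first factor on the right
of~\eqref{eq:fraction} is at least $1/2$. Since $\mu\tau\geq m/\ks$, the second bound
in~\eqref{eq:progress} gives $D\geq m\Phi(r)/(8\ks+m)$. The sketch $S^{(k)}$ is independent
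of $r^{(k)}$, and therefore
\[
    \E\,\Phi(r^{(k+1)})\leq\Bigl(1-\frac{m}{16\ks+2m}\Bigr)\E\,\Phi(r^{(k)}).
\]
Now~\eqref{eq:rate} follows from~\eqref{eq:Phi} and $(\Lambda+\sigma)/(\mu+\sigma)\leq\ks$.
The sum $\sum_k\norm{r^{(k)}}^2$ then has finite mean, so $r^{(k)}\to0$ almost surely.
\end{proof}

\begin{remark}
For $m\leq\ks$, the exponents in~\eqref{eq:rate} and~\eqref{eq:starke} agree up to an
absolute constant. The usual choice $s=2(m+1)$ is covered once $m\geq15+48\,\Pe^2$. For
the convection--diffusion problem of Section~\ref{sec:gmres}, one sketch size works on
all grids.
\end{remark}

\begin{remark}\label{rem:sharp}
The power of $\Pe$ in~\eqref{eq:s} cannot be lowered. Let $m=1$ and
$A=\bigl[\begin{smallmatrix}1&-a\\a&1\end{smallmatrix}\bigr]$ with $a>0$, so that $\Pe=a$.
For every $r$ we have $\norm{\rG}^2=\norm{r}^2/(1+a^{-2})$. By~\eqref{eq:cycle},
$\norm{r_+}^2=\norm{\rG}^2/Y$, where $Y$ has the $\mathrm{Beta}(s/2,1/2)$ distribution,
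independently from cycle to cycle. Jensen's inequality gives
$\E\log(1/Y)>\log(1+1/s)$. By the law of large numbers, $\norm{r^{(k)}}\to\infty$ almost
surely whenever $s\leq\Pe^2$.
\end{remark}

For symmetric matrices, two extra rows are enough. The method also retains, up to a
logarithm, the Chebyshev rate of order $m^2/\kappa(A)$ per cycle.

\begin{theorem}\label{thm:spd}
Let $A$ be symmetric positive definite, $\kappa=\kappa(A)$, and $J=\log(6\kappa^{3/2})$.
With fresh Gaussian sketches and $s\geq m+2$, the errors $e^{(k)}=A^{-1}b-x^{(k)}$ satisfy
\[
    \E\norm{e^{(k)}}_A^2\leq(1-\rho/2)^k\norm{e^{(0)}}_A^2,\qquad
    \rho=\min\Bigl\{\frac12,\ \frac1\kappa\max\Bigl\{m,\frac{m^2}{4J}\Bigr\}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $D_0=h(r)-h(\rG)$. Lemma~\ref{lem:progress} gives $D_0\geq2\tau\norm{\rG}^2$. Since
$\gamma\leq1$, \eqref{eq:noise} with $\sigma=0$ yields $\E\,h(r_+)\leq h(r)-D_0/2$. It
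remains to prove $D_0\geq\rho h(r)$, and we may assume that $h(\rG)\geq h(r)/2$. Then
$\norm{r}^2\leq2\kappa\norm{\rG}^2$ and $D_0\geq2\tau\mu h(\rG)\geq\tau\mu h(r)$. In view
of~\eqref{eq:tau}, it suffices to show that $\tau\geq m^2/(4J\Lambda)$ when $m\geq2J$.

We use the notation of the proof of Lemma~\ref{lem:progress}, now with
$\sigma=4J^2\Lambda/m^2\leq\Lambda$. From $ALw=w-\sigma Lw$ and~\eqref{eq:Lw} we get
$\ip{ALr}{\rG}=\theta X$. Let $q$ be the Chebyshev polynomial of degree $m$ for
$[0,\Lambda]$, scaled so that $q(-\sigma)=1$. Then
$\norm{q(A)}\leq2e^{-m\sqrt{\sigma/\Lambda}}=2e^{-2J}$. Also $AL(I-q(A))r\in\W$, and
$\norm{AL}\leq1$. Hence
\[
    \theta X=\ip{ALq(A)r}{\rG}\leq2e^{-2J}\sqrt{2\kappa}\,\norm{\rG}^2 .
\]
By~\eqref{eq:X}, $X\geq\norm{\rG}^2/(2\kappa)$, so $\theta\leq e^{-J}$. As $M$ is symmetric,
$\theta=1/\det(I+\sigma M)\geq e^{-\sigma\tau}$. Thus $\tau\geq J/\sigma=m^2/(4J\Lambda)$.
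\end{proof}

If $K$ is of the same order as $H$, then $\Pe^2$ can be as large as a constant times
$\ks$. The oversampling can still be bounded independently of $\ks$, provided that the
field of values lies in a sector of half-angle less than $\pi/4$.

\begin{theorem}\label{thm:sector}
Suppose that $\norm{H^{-1/2}KH^{-1/2}}=\tan\varphi$ with $0\leq\varphi<\pi/4$. With fresh
Gaussian sketches and $s\geq m+1+2/\cos2\varphi$,
\[
    \E\norm{e^{(k)}}^2\leq
    \Bigl(1-\frac{(1-\tan^2\varphi)\,m}{2(\ks+m)}\Bigr)^k\norm{e^{(0)}}^2 .
\]
\end{theorem}

\begin{proof}
Since $\norm{H^{-1/2}AH^{-1/2}}=\sec\varphi$, all vectors $x,x'$ satisfy
\begin{equation}\label{eq:sector}
    \ip{A^{-1}x}{x'}^2\leq\sec^2\!\varphi\;h(x)h(x').
\end{equation}
Let $\Psi(x)=\norm{A^{-1}x}^2$, $D'=\Psi(r)-\Psi(\rG)$, and
$Y=\tau^2\norm{\rG}^2+\tau h(\rG)$. By~\eqref{eq:inverse} and Lemma~\ref{lem:det},
$A^{-1}w=Mw+\tau\rG$. Hence
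\[
    D'=\norm{Mw}^2+\tau^2\norm{\rG}^2+2\tau h(\rG)+2\ip{A^{-1}\rG}{Mw}.
\]
By~\eqref{eq:sector} and~\eqref{eq:tau}, the last term is at most
$\norm{Mw}^2+\sec^2\!\varphi\,\tau h(\rG)$ in modulus. So $D'\geq(1-\tan^2\varphi)Y$. On the
other hand, \eqref{eq:inverse} and~\eqref{eq:sector} give
\[
    \norm{\rG}^2\sum_j\Psi(u_j)
    =\norm{\rG}^2\sum_{i,j}\ip{A^{-1}u_j}{u_i}^2+\sum_j\ip{A^{-1}u_j}{\rG}^2
    \leq\sec^2\!\varphi\;Y\leq\frac{D'}{\cos2\varphi}.
\]
Lemma~\ref{lem:gauss} now shows that $\E\Psi(r_+)\leq\Psi(r)-D'/2$. Finally,
$Y\geq\tau\mu\Psi(\rG)\geq(m/\ks)(\Psi(r)-D')$, which implies
$D'\geq(1-\tan^2\varphi)\,m\Psi(r)/(\ks+m)$.
\end{proof}

\section{Backward stability of restarted sketched GMRES}
\label{sec:stability}
Applying a dense Gaussian sketch to a basis costs as much as orthogonalizing it. We
therefore carry out the rounding error analysis for a class of sketches that also
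contains a fast one.

Let $m<n$. For a matrix $V=[U\ q]\in\R^{n\times(j+1)}$ with orthonormal columns, define
\[
    \good=\bigl\{\norm{V\trans S\trans SV-I}\leq\tfrac12\text{ and }
    \norm{S}\leq3\sqrt n\bigr\},\qquad\psi=\mathbf 1_{\good}\,(SU)^+Sq .
\]
We call a random matrix $S$ \emph{$(\gamma,\eta)$-regular} if, for every such $V$ with
$1\leq j\leq m$,
\[
    \mathbb P(\good)\geq1-\eta,\qquad\norm{\E\psi}\leq\eta,\qquad
    \E\psi\psi\trans\preceq\gamma I .
\]
A \emph{Kac sketch} consists of the first $s$ rows of $\sqrt{n/s}\,Q_T$. Here $Q_T$ is a
product of $T$ independent Givens rotations, each with a uniformly random coordinate
plane and angle. It can be applied in $O(T)$ operations. Its use for dimension
reduction is studied in~\cite{JPSSS}, and the idea that a short Kac walk imitates a
Haar matrix is developed in~\cite{PSV}.

\begin{lemma}\label{lem:regular}
Let $0<\eta<1$ and $C(m+\log(n/\eta))\leq s<n$. Then the Gaussian sketch is
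$(C/s,\eta)$-regular, and so is the Kac sketch with $T\geq Cn\log n\log(n/\eta)$.
\end{lemma}

\begin{proof}
Let $\Delta=V\trans S\trans SV-I$, with leading $j\times j$ block $\Delta_1$, and let
$\Delta_2=U\trans S\trans Sq$. Then $\psi=\mathbf 1_{\good}(I+\Delta_1)^{-1}\Delta_2$, so
$\norm{\psi}\leq\min\{1,2\norm{\Delta}\}$.

First let $S$ be Gaussian, or the sketch obtained by replacing $Q_T$ with a Haar
matrix $Q\in SO(n)$. The standard concentration and net argument~\cite{Vershynin} gives
$(\E\norm{\Delta}^i)^{1/i}\leq C\sqrt{(j+i)/s}$ for $j+i\leq s$. Together with the usual
tail bound for the norm of a Gaussian matrix~\cite{DS}, this yields
$\mathbb P(\good)\geq1-\eta$. The law of $S$ is invariant under right multiplication by
orthogonal matrices. Hence $\E\psi=0$ and
$\E\psi\psi\trans=j^{-1}\E\norm{\psi}^2I\preceq(C/s)I$.

For the Kac sketch we compare moments with the Haar case. In both cases
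$\norm{S}=\sqrt{n/s}$. Put $d=\lceil\log_2(n/\eta)\rceil+1$ and
\[
    \psi_d=\sum_{i=0}^{2d-1}(-\Delta_1)^i\Delta_2,\qquad Y=\tr\bigl((2\Delta)^{4d}\bigr).
\]
Summing geometric series on $\good$ and on its complement shows that
$\norm{\psi-\psi_d}\leq(2\norm{\Delta})^{2d}$. Thus $Y$ dominates both
$\norm{\psi-\psi_d}^2$ and $1-\mathbf 1_{\good}$. In the Haar case,
$\E Y\leq n16^{-d}\leq(\eta/n)^2/16$.

The transition operator of Kac's walk on $L^2(SO(n))$ is an average of orthogonal
projections, and its spectral gap is at least $c/n$~\cite{Maslen}. Every irreducible
representation occurs in $L^2(SO(n))$, so
$\norm{\E Q_T^{\otimes i}-\E Q^{\otimes i}}\leq e^{-cT/n}$ for all $i$. Now $Y$ and the
entries of $\psi_d$ and $\psi_d\psi_d\trans$ are polynomials in the entries of the
rotation, with coefficients of absolute sum at most $n^{Cd}$. For the stated $T$, their
means in the two cases differ by at most $(\eta/n)^2/16$. Consequently
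$\E Y\leq(\eta/n)^2/8$ for the Kac sketch. It follows that $\mathbb P(\good)\geq1-\eta$ and
$\norm{\E\psi}\leq\eta$, and that $\E\psi\psi\trans$ differs from its Haar value by at most
$C/n$ in norm.
\end{proof}

We next list our assumptions on one computed cycle, which starts from $\hat x^{(k)}$ and
has length $j\leq m$. As in~\cite{BCM}, the notation $O(\macheps)$ hides low-degree
polynomials in the dimensions (and in $T$ for a Kac sketch). The assumptions are the
standard bounds for matrix products, truncated Arnoldi, and least squares by
Householder QR~\cite{Higham}.

\paragraph{Step 1: Residual and basis}
The first column of the computed basis $\hat B\in\R^{n\times j}$ is a multiple of
\begin{equation}\label{eq:A1}
    \hat r=b-A\hat x^{(k)}+\Delta r,\qquad
    \norm{\Delta r}\leq O(\macheps)\bigl(\norm{b}+\norm{A}\norm{\hat x^{(k)}}\bigr).
\end{equation}
For an unreduced upper Hessenberg matrix $\underline H\in\R^{j\times(j-1)}$,
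\begin{equation}\label{eq:A2}
    A\hat B_{1:j-1}=\hat B\underline H+\Delta_B,\qquad
    \norm{\Delta_B}\leq O(\macheps)\norm{A}\norm{\hat B},\qquad
    \kappa(\hat B)\leq\kappa_B .
\end{equation}
The length $j$, the vector $\hat r$, and the basis $\hat B$ are determined before the
sketch $S=S^{(k)}$ is drawn.

\paragraph{Step 2: Sketched least squares problem}
The computed vector $\hat y$ minimizes
\begin{equation}\label{eq:A3}
\begin{gathered}
    \norm{S\hat r+\Delta_g-(SA\hat B+\Delta_C)y},\\
    \norm{\Delta_g}\leq O(\macheps)\norm{S}\norm{\hat r},\qquad
    \norm{\Delta_C}\leq O(\macheps)\norm{S}\norm{A}\norm{\hat B}.
\end{gathered}
\end{equation}

\paragraph{Step 3: Update}
The new iterate is
\begin{equation}\label{eq:A4}
    \hat x^{(k+1)}=\hat x^{(k)}+\hat B\hat y+\Delta x,\qquad
    \norm{\Delta x}\leq O(\macheps)\bigl(\norm{\hat x^{(k)}}+\norm{\hat B}\norm{\hat y}\bigr).
\end{equation}
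The errors in Steps~2 and~3 may depend on $S$ in an arbitrary way.

\medskip
Simply summing these errors over many slow cycles would put a power of $\ks$ into the
attainable backward error. Following the approach of Bollen~\cite{Bollen} to descent
methods, we instead compare the errors of each cycle with its progress. This needs two
more estimates in exact arithmetic.

\begin{lemma}\label{lem:G}
If $\sigma\geq3\beta$ and $\sigma>0$, then $\norm{GA}\leq3/2$ and $\norm{Gw}\leq3\sqrt{\tau D}$.
\end{lemma}

\begin{proof}
Every vector $x$ satisfies $\norm{(A+\sigma I)x}^2\geq\max\{\norm{Ax}^2,4\sigma\norm{x}_H^2\}$.
Hence $\norm{LA}\leq1$ and $\norm{KL}\leq1/2$. Since $G=(I+L\trans K)L$, we obtain
$\norm{GA}\leq3/2$ and $\norm{Gw}\leq\frac32\norm{Lw}$.

We claim that $\ell=\ell_\sigma\leq2\tau$. If $\sigma\tau\geq1/2$, this follows from
$\sigma\ell\leq1$. Otherwise, summing Lemma~\ref{lem:M} over an orthonormal basis of $\W$
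bounds the squared Frobenius norm of $M$ by $2\tau^2$. The eigenvalues of $M$ then satisfy
$\sum_i|\nu_i|^2\leq2\tau^2$, and
\[
    \sigma\ell=1-\theta_\sigma\leq\log\det(I+\sigma M)
    \leq\sigma\tau+\tfrac12\sigma^2\sum_i|\nu_i|^2\leq2\sigma\tau .
\]
Now~\eqref{eq:Lw}, \eqref{eq:X}, and~\eqref{eq:Dlower} give
$\norm{Lw}\leq\sqrt{\tau\omega}+\sqrt{2\tau\ell X}\leq2\sqrt{\tau D}$.
\end{proof}

\begin{theorem}\label{thm:stability}
Let $A$ be positive real, $p=1+\Pe^2$, $b\neq0$, $\hat x^{(0)}=0$, and $0<\delta<1$. Assume
that every cycle satisfies~\eqref{eq:A1}--\eqref{eq:A4} and has length at least $m_0$, where
$1\leq m_0\leq\ks$. Put
\[
    N=\Bigl\lceil C\,\frac{\ks}{m_0}\log\frac{\ks}{\macheps\delta}\Bigr\rceil .
\]
Assume that the sketches are fresh and $(\gamma,\eta)$-regular, with $\gamma\leq1/(80p)$ and
$\eta\leq c\,\delta/(N\ks)$. If
\begin{equation}\label{eq:condition}
    O(\macheps)\,\kappa_B\,\ks^{5/2}\leq1,
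\end{equation}
then, with probability at least $1-\delta$, there is a $k\leq N$ such that
\begin{equation}\label{eq:backward}
    \frac{\norm{b-A\hat x^{(k)}}}{\norm{A}\norm{\hat x^{(k)}}+\norm{b}}
    \leq O(\macheps)\,(1+\Pe^2).
\end{equation}
\end{theorem}

\begin{proof}
Write $r^{(k)}=b-A\hat x^{(k)}$ for the true residual, and set
\[
    \varepsilon=O(\macheps)\kappa_B\ks,\qquad
    \nu=O(\macheps)\bigl(\norm{b}+\norm{A}\norm{A^{-1}b}\bigr)\geq4\macheps\norm{b},
\]
with polynomial factors large enough for the estimates below. Let $c_0$ be a small
absolute constant, to be fixed later; the constants in the one-cycle estimates do not
depend on it. We read~\eqref{eq:condition} as $\varepsilon\sqrt m\,\ks^{3/2}\leq c_0$, and the
assumption on $\eta$ as $\eta\leq c_0\delta/(N\ks)$. We take $\sigma=4\beta+\mu$, so that
$p\mu\leq\sigma\leq4p\mu\leq4\Lambda$. Fix a cycle, and condition on everything that precedes
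its sketch.

\emph{A nearby exact cycle.}
Let $E=-[\Delta_B\ 0]\hat B^+$ and $\tilde A=A+E$. By~\eqref{eq:A2},
$\norm{E}\leq\varepsilon\mu$, and $\hat B$ is an exact basis of $\krylov_j(\tilde A,\hat r)$.
Tildes mark quantities formed from $\tilde A$. We have
\[
    |\tilde\mu-\mu|\leq\varepsilon\mu,\qquad
    \tilde\beta\leq\frac{(\sqrt\beta+\varepsilon\sqrt\mu)^2}{1-\varepsilon}.
\]
For $\varepsilon\leq1/10$, this gives $\sigma\geq3\tilde\beta$ and $1+\sigma/\tilde\mu\leq5p$. For
any nonnegative shift,
\begin{equation}\label{eq:switch}
    |\tilde\Phi(x)-\Phi(x)|=|\ip{E\tilde Lx}{L\trans x}|
    \leq2\varepsilon\bigl(\Phi(x)\tilde\Phi(x)\bigr)^{1/2}.
\end{equation}
With shift zero, this shows that $\tilde\Lambda\leq2\Lambda$.

From now on $U$, $w$, $\rG$, $\tau$, and $D$ refer to the exact cycle of length $j$ for
$\tilde A$ and $\hat r$. Define $\good$ and $\psi$ using $q=\rG/\norm{\rG}$, or any unit
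vector $q$ orthogonal to $U$ if $\rG=0$. Put $\xi=-\norm{\rG}U\psi$, so that
$\norm{\xi}\leq\norm{\rG}$.

\emph{The computed cycle.}
On $\good$, factor $S\tilde A\hat B=QR$ with $Q$ having orthonormal columns. Then
$\norm{R^{-1}}\leq2\norm{\hat B^+}/\mu$. The matrix in~\eqref{eq:A3} differs from $QR$ by at
most $O(\macheps)\norm{A}\norm{\hat B}$. Thus $R\hat y$ solves a least squares problem whose
matrix is within $\varepsilon$ of $Q$, and whose right-hand side is within
$\varepsilon\norm{\hat r}$ of $S\hat r$. Therefore
\[
    \norm{R\hat y-Q\trans S\hat r}\leq C\varepsilon\norm{\hat r},\qquad
    \norm{A}\norm{\hat B}\norm{\hat y}\leq C\ks\kappa_B\norm{\hat r}.
\]
We combine these bounds with~\eqref{eq:cycle}, \eqref{eq:A1}, \eqref{eq:A4}, and
$\norm{A}\norm{\hat x^{(k)}-A^{-1}b}\leq\ks\norm{r^{(k)}}$. On $\good$ we obtain
\begin{equation}\label{eq:computed}
\begin{gathered}
    r^{(k+1)}=t-A\Delta x+\Delta',\qquad t:=\rG+\xi-\Delta r,\\
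    \norm{\Delta'}\leq C\varepsilon\norm{\hat r},\qquad
    \max\{\norm{\Delta r},\norm{A}\norm{\Delta x}\}\leq\nu+C\varepsilon\norm{\hat r}.
\end{gathered}
\end{equation}
The bound on $\Delta r$ does not depend on $\good$. Define
\[
    Z=\norm{\rG}+\frac{\norm{\hat r}}{\sqrt{m\ks}},\qquad\text{so that}\qquad
    \varepsilon\norm{\hat r}\leq\frac{c_0Z}{\ks}\leq\frac{c_0Z}{p}.
\]
Call the cycle \emph{terminal} if $Z\leq p\nu/c_0$. This is decided before the sketch is
drawn. If the cycle is terminal and $\good$ occurs, then~\eqref{eq:computed} gives
$\norm{r^{(k+1)}}\leq Cp\nu/c_0$. This implies~\eqref{eq:backward} for $\hat x^{(k+1)}$, since
$\norm{A}\norm{A^{-1}b}\leq\norm{A}\norm{\hat x^{(k+1)}}+\ks\norm{r^{(k+1)}}$ and
$O(\macheps)p\ks\leq1/2$ by~\eqref{eq:condition}.

\emph{Progress in a nonterminal cycle.}
If the cycle is not terminal, then~\eqref{eq:computed} gives
\begin{equation}\label{eq:small}
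    \max\{\norm{\Delta r},\norm{A}\norm{\Delta x}\}\leq\frac{Cc_0Z}{p},\qquad
    \norm{\Delta'}\leq\frac{Cc_0Z}{\ks},\qquad\norm{t}\leq CZ .
\end{equation}
Lemma~\ref{lem:progress}, applied to $\tilde A$, gives $D\geq\tau\norm{\rG}^2/(40p)$. Since
$\tilde\mu\tau\leq m$, it also gives $D\geq c\tau\norm{\hat r}^2/(m\ks)$. Using in addition
$\tau\geq m_0/\tilde\Lambda$, we conclude that
\begin{equation}\label{eq:DF}
    D\geq\frac{c\,\tau Z^2}{p},\qquad D\geq\frac{c\,m_0}{\ks}F,\qquad
    \text{where }F:=\Phi(\hat r)+\frac{Z^2}{\sigma}.
\end{equation}
We also have $\Phi(r^{(k)})\leq CF$, and $\Phi(r^{(k+1)})\leq CF$ on $\good$.

Because $r^{(k)}=\rG+w-\Delta r$, expanding the quadratic form yields
\[
    \E\,\tilde\Phi(t)=\tilde\Phi(r^{(k)})-D+\E\,\tilde\Phi(\xi)
    +2\ip{\tilde Gw}{\Delta r}+2\ip{\tilde G(\rG-\Delta r)}{\E\xi}.
\]
Regularity and~\eqref{eq:Phi} give $\E\tilde\Phi(\xi)\leq\gamma\tau\norm{\rG}^2\leq D/2$. By
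Lemma~\ref{lem:G}, \eqref{eq:small}, and~\eqref{eq:DF}, the next term is at most
$Cc_0\sqrt{\tau D}\,Z/p\leq Cc_0D$. The last term is at most $C\eta Z^2/\sigma\leq Cc_0D$.

Next, $\norm{\tilde G}\leq1/\sigma$, and $\norm{\tilde GA}\leq2$ by Lemma~\ref{lem:G}. Since
$\Lambda\leq2\max\{\norm{A},\sigma\}$, it follows that $\norm{\tilde GA}\leq4\norm{A}/\Lambda$.
On $\good$, the vector $e=r^{(k+1)}-t=\Delta'-A\Delta x$ therefore satisfies
$\norm{\tilde Ge}\leq Cc_0Z/(\ks\sigma)$, and
\[
    \tilde\Phi(r^{(k+1)})-\tilde\Phi(t)=\ip{\tilde Ge}{2t+e}\leq Cc_0F/\ks\leq Cc_0D .
\]
By~\eqref{eq:switch}, replacing $\tilde\Phi$ with $\Phi$ at $r^{(k)}$ and $r^{(k+1)}$ costs at
most $C\varepsilon F\leq Cc_0D$. We now fix $c_0$ so small that all terms of the form $Cc_0D$
sum to at most $D/4$. Then
\begin{equation}\label{eq:drift}
    \E\bigl[\mathbf 1_{\good}\,\Phi(r^{(k+1)})\bigr]\leq\Phi(r^{(k)})-\frac D4
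    \leq\Bigl(1-\frac{c\,m_0}{\ks}\Bigr)\Phi(r^{(k)}).
\end{equation}

\emph{Conclusion.}
Since $Z\leq2\norm{\hat r}$, a nonterminal cycle has
$\norm{r^{(k)}}\geq Z/4\geq\macheps\norm{b}$ for small $c_0$. Hence it has
$\Phi(r^{(k)})\geq\macheps^2\Phi(b)/\ks$. Iterate~\eqref{eq:drift} and apply Markov's inequality.
The probability that the first $N$ cycles are all nonterminal, and that $\good$ occurs in
each of them, is at most
\[
    \ks\macheps^{-2}(1-cm_0/\ks)^{N-1}\leq\delta/2 .
\]
The probability that $\good$ fails in one of these cycles is at most $N\eta\leq\delta/2$.
Outside these two events, one of the first $N$ cycles is terminal and has $\good$, which
proves~\eqref{eq:backward}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:stability} allows cycles of any length, down to $m_0=1$, and any truncation
parameter. A basis with one column has condition number one. The bound
$\kappa(\hat B)\leq\kappa_B$ can therefore always be enforced by restarting early, as proposed
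in~\cite{NT}. A sketch used to monitor the basis, or to construct it as
in~\cite{GSim}, must be independent of the sketch used in Step~2. By
Lemma~\ref{lem:regular}, a Kac sketch with
$s=O\bigl(m+\Pe^2+\log(nN\ks/\delta)\bigr)$ rows is sufficient, provided that this number is
below $n$. It costs $O\bigl(n\log n\log(nN\ks/\delta)\bigr)$ operations per vector.
\end{remark}

\begin{remark}
Condition~\eqref{eq:condition} is more restrictive than the condition
$O(\macheps)\kappa(A)\kappa(\hat B)\leq1$ that accompanies the key dimension assumption
in~\cite{BCM}, and we do not claim that the exponent $5/2$ is sharp. Neither $\ks$ nor
$\kappa_B$ enters the backward error bound~\eqref{eq:backward}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
We have shown that the classical convergence theorem for restarted GMRES on positive real
matrices extends to sketched GMRES, with a sketch size that depends on the nonsymmetry of
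the matrix but not otherwise on its conditioning. In floating-point arithmetic, this gives
a backward stability result for short cycles. The same statements fail for a fixed sketch,
which may need a number of rows proportional to the condition number. In practical terms,
the sketch should be redrawn at every restart.

Our results are theoretical, and we report no experiments. Three questions remain open.
First, the proofs need sketches with very small bias, and we have not established this for
sparse sign matrices or subsampled Hadamard transforms. Second, we do not know whether
Theorem~\ref{thm:sector} has an analogue for every $\varphi<\pi/2$. Third, experiments
in~\cite{GMAM} suggest that randomization can make a restarted method faster than its
deterministic counterpart, which our bounds do not explain.

\end{document}
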